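# A counterexample to the lossy coding theorem for complementary delivery

Claude

*Autonomous unpublished manuscript*

**Summary.** Two correlated sources are encoded together for two decoders, each of which knows one source and reproduces the other. Kimura and Uyematsu stated a single-letter formula for the rate-distortion function of this network. We show that the formula is false, so their theorem has no proof at full strength. For certain finite memoryless sources with $\{0,1\}$-valued distortion functions, the formula exceeds the optimal rate at zero distortion by an arbitrarily large amount. We also prove that, for all finite memoryless sources and all feasible distortion levels, the formula is achievable and is at most twice the optimal rate.

## 1. Introduction

The study of source coding with correlated side information goes back to Slepian and Wolf [1] and, for lossy reproduction, to Wyner and Ziv [2]. Wyner, Wolf and Willems [3] solved a lossless problem in which a satellite broadcasts to stations that already hold part of the data. Its downlink with two stations is the *complementary delivery network*. An encoder observes $(X,Y)$, one decoder knows $Y$ and wants $X$, and the other knows $X$ and wants $Y$.

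For the lossy problem, Kimura and Uyematsu [4, Theorem 1] stated that the optimal rate is the minimum of $\max\{I(X;U|Y),I(Y;U|X)\}$ over auxiliary variables $U$ that allow both reproductions. Timo, Grant and Kramer [5] later treated the general problem as unsettled. They gave bounds and solved special cases, including small Hamming distortions for sources of full support. We know of no earlier counterexample to the formula. In other networks, block constructions have recently been shown to improve on Marton's region [6] and the Zhang–Berger region [7].

This work began as an attempt to simplify the proof in [4]. That aim cannot be met, because the converse part of the theorem is false. We give a counterexample that needs no computer verification. We then give a short proof of the direct part, and prove the converse up to a factor of two. The exact rate-distortion function is not determined here.

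Our code transmits only a pairing of the time indices. Each decoder reads what it needs at one time from its own side information at the paired time. This exchange of coordinates comes from Fortnow's example on the parallel repetition of games (see [8, Appendix A]). The use of a random constraint on whole tuples follows Feige and Verbitsky [9], and operator norms were applied to repeated games by Dinur and Steurer [10]. The pairings are chosen by Ahlswede's covering argument [11]. What we add is a source that carries these ideas into complementary delivery, where each distortion function sees only one source letter and its reproduction.

Section 2 fixes notation and lists the standard facts that we use. Section 3 states the results and locates the error in [4]. Section 4 treats the extension to more sources, and Section 5 contains the proofs.

## 2. Preliminaries

All alphabets are finite, all sources are memoryless, and logarithms are natural. We put $\mathcal I_M=\{1,\dots,M\}$. The distortion functions are $\Delta_X:\mathcal X\times\widehat{\mathcal X}\to[0,\infty)$ and $\Delta_Y:\mathcal Y\times\widehat{\mathcal Y}\to[0,\infty)$. Their per-letter averages on blocks are $\Delta_X^n$ and $\Delta_Y^n$.

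We write $\|A\|$ for the largest singular value of a matrix $A$, and $J$ for an all-ones matrix. The norm does not increase on passing to a submatrix, and $0\le A\le B$ entrywise implies $\|A\|\le\|B\|$. Four more standard facts are needed.

**(F1)** (Schur's bound) A $0/1$ matrix with at most $d_1$ ones in each row and at most $d_2$ in each column has norm at most $\sqrt{d_1d_2}$.

**(F2)** (Nets [12, Sections 4.2 and 4.4]) There is a set $\mathcal V$ of at most $9^N$ unit vectors in $\mathbb R^N$ such that $\|A\|\le2\max_{v,v'\in\mathcal V}v^{\mathsf T}Av'$ for every real $N\times N$ matrix $A$.

**(F3)** (Hoeffding's inequality [12, Section 2.2]) If $S$ is a sum of independent variables lying in intervals of lengths $\ell_i$, then $\Pr\{S-ES>\lambda\}\le\exp(-2\lambda^2/\sum_i\ell_i^2)$ for $\lambda>0$.

**(F4)** (Gauss sums) If $q$ is an odd prime and $(\alpha,\beta)\in\mathbb F_q^2$ is nonzero, then $\bigl|\sum_{\tau\in\mathbb F_q}e^{2\pi\mathrm i(\alpha\tau+\beta\tau^2)/q}\bigr|\le\sqrt q$.

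## 3. Complementary delivery

### 3.1 Problem formulation

The model is that of [4].

**Definition 1** (CD code). A code of length $n$ consists of maps
$$\varphi_n:\mathcal X^n\times\mathcal Y^n\to\mathcal I_{M_n},\qquad
\widehat\varphi_n^{(1)}:\mathcal I_{M_n}\times\mathcal Y^n\to\widehat{\mathcal X}^n,\qquad
\widehat\varphi_n^{(2)}:\mathcal I_{M_n}\times\mathcal X^n\to\widehat{\mathcal Y}^n.$$
With $A_n=\varphi_n(X^n,Y^n)$, its distortions are
$$\rho_n^{(X)}=E\Delta_X^n\bigl(X^n,\widehat\varphi_n^{(1)}(A_n,Y^n)\bigr),\qquad
\rho_n^{(Y)}=E\Delta_Y^n\bigl(Y^n,\widehat\varphi_n^{(2)}(A_n,X^n)\bigr).$$

**Definition 2** (Optimal rate). $R(D_X,D_Y)$ is the infimum of $\limsup_n\frac1n\log M_n$ over sequences of codes with $\limsup_n\rho_n^{(X)}\le D_X$ and $\limsup_n\rho_n^{(Y)}\le D_Y$.

**Definition 3** (Single-letter rate). A finite random variable $U$, jointly distributed with $(X,Y)$, is *admissible* if some functions $\phi_1,\phi_2$ satisfy
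$$E\Delta_X(X,\phi_1(U,Y))\le D_X,\qquad E\Delta_Y(Y,\phi_2(U,X))\le D_Y.$$
We put
$$R^*(D_X,D_Y)=\min_U\max\{I(X;U|Y),\,I(Y;U|X)\},$$
where $U$ is admissible and takes at most $|\mathcal X||\mathcal Y|+2$ values.

We consider only *feasible* levels, meaning $D_X\ge E\min_{\hat x}\Delta_X(X,\hat x)$ and $D_Y\ge E\min_{\hat y}\Delta_Y(Y,\hat y)$. At other levels there is neither a sequence of codes nor an admissible $U$.

### 3.2 Statement of results

Theorem 1 of [4] asserts that $R=R^*$.

**Theorem 1** (Failure of the single-letter formula). *Let $N\ge10^7$ be an integer and let $p=\sqrt{\log(10N)/N}$. There are a finite source $(X,Y)$ and $\{0,1\}$-valued distortion functions for which $(0,0)$ is feasible and*
$$R(0,0)\ \le\ 2\log N+\tfrac12\log(3p)\ <\ 2\log N-\log14\ \le\ R^*(0,0).\tag{1}$$
*The last inequality remains valid when $U$ may have any finite alphabet. For this source, $R(D_X,D_Y)<R^*(D_X,D_Y)$ also holds for all sufficiently small $D_X,D_Y>0$.*

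The upper bound on $R(0,0)$ is $(\frac74+o(1))\log N$. Hence the gap in (1) tends to infinity with $N$.

**Theorem 2** (Bounds valid for every source). *For every finite source, all distortion functions and all feasible levels,*
$$\tfrac12R^*(D_X,D_Y)\ \le\ R(D_X,D_Y)\ \le\ R^*(D_X,D_Y).$$

By Theorem 1, the constant $1/2$ cannot be replaced by any constant above $7/8$.

**Remark** (The invalid step in [4]). Section 5.1 of [4] sets $U_k=(A_n,X^{k-1},Y^{k-1})$. It then replaces the decoder's input $Y_{k+1}^n$ by the best string depending on $(U_k,Y_k)$, and asserts that the distortion does not increase. This would be justified if $X_k$ and $Y_{k+1}^n$ were independent given $(U_k,Y_k)$, but the message can make them dependent.

For example, let $X,Y$ be independent fair bits, let $n=2$, and send $A_2=X_1\oplus Y_2$. The first decoder recovers $X_1$ exactly. Yet $X_1$ is independent of $(U_1,Y_1)$, so every estimate based on that pair has Hamming distortion $1/2$. Theorem 1 shows that no other choice of $U$ repairs the argument.

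## 4. Extension to multiple sources

Theorem 2 of [4] concerns several decoders, where decoder $j$ reproduces the sources indexed by a set $\mathcal S_j$ and knows the rest. It states that the optimal rate is
$$\min_U\max_j I\bigl(\boldsymbol X^{(\mathcal S_j)};U\,\big|\,\boldsymbol X^{(\mathcal S_j^c)}\bigr).\tag{2}$$
Here each decoder must meet its distortion levels using functions of $U$ and its side information. Theorem 1 already refutes this for two decoders. With three decoders a very small example suffices.

**Theorem 3** (Three stations). *Let $X$ be a fair bit, let $Y$ be independent of $X$ with distribution $(\frac23,\frac16,\frac16)$, and let $Z$ be constant. Each of three decoders knows one source and reproduces the other two under Hamming distortion. The levels are $0$ at the decoders knowing $X$ or $Y$, and $1$ at the decoder knowing $Z$. Then the optimal rate is at most $\log3-\frac13\log2$, whereas (2) is at least the larger number $\frac43\log2$.*

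## 5. Proof of theorems

### 5.1 Theorem 1: construction of the source

Each source pair will carry a label $w=(s,b,t,a)\in\mathcal I_N^4$. The first decoder will see $t$ and be content to learn $a$. The second will see $s$ and be content to learn $b$. Define the involution
$$\sigma(s,b,t,a)=(b,s,a,t).$$

**Lemma 1** (Set of labels). *There is $\mathcal W\subseteq\mathcal I_N^4$ with $\sigma\mathcal W=\mathcal W$ and $\frac12pN^4\le|\mathcal W|\le3pN^4$ such that, for all $f,g:\mathcal I_N\to\mathcal I_N$, the matrix*
$$T_{f,g}(s,t)=\mathbf 1\{(s,g(s),t,f(t))\in\mathcal W\}$$
*has norm at most $6pN$.*

*Proof.* Put each quadruple in $\mathcal W_0$ independently with probability $p$, and define $T^0_{f,g}$ from $\mathcal W_0$ in the same way. For fixed $f,g$, its entries are independent. For unit vectors $v,v'$ we have $\sum_{s,t}(v_sv'_t)^2=1$, so (F3) gives
$$\Pr\{v^{\mathsf T}(T^0_{f,g}-pJ)v'>pN\}\le e^{-2p^2N^2}=(10N)^{-2N}.$$
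There are at most $(9N)^{2N}$ choices of $f,g$ and $v,v'\in\mathcal V$. By (F2), except with probability $0.81^N$, all $f,g$ satisfy
$$\|T^0_{f,g}\|\le\|pJ\|+2pN=3pN.$$
The same holds for $\sigma\mathcal W_0$, which has the same distribution as $\mathcal W_0$. By Chebyshev's inequality, $\frac12pN^4\le|\mathcal W_0|\le\frac32pN^4$ except with probability $4/(pN^4)$.

The three exceptional probabilities sum to less than one. Choose an outcome avoiding all three events and take $\mathcal W=\mathcal W_0\cup\sigma\mathcal W_0$. ∎

Put $m=|\mathcal W|$. Choose a prime $q\ge27m^3$ and distinct nonzero elements $c_w\in\mathbb F_q$ for $w\in\mathcal W$. The punctured parabolas
$$C_w=\{(\tau,c_w\tau^2):\tau\in\mathbb F_q\setminus\{0\}\}$$
are pairwise disjoint, and each has $q-1$ points. Let $C$ be their union.

*Source.* All four alphabets are $\mathcal I_N\times\mathbb F_q^2$. Draw $w=(s,b,t,a)$ uniformly from $\mathcal W$ and, independently, $\eta$ uniformly from $\mathbb F_q^2$. Then draw $\xi$ uniformly from $\eta+C_w$, and set
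$$X=(s,\xi),\qquad Y=(t,\eta).$$
The difference $\xi-\eta$ determines $w$, so $(X,Y)$ is uniform on $mq^2(q-1)$ pairs. Since $H(X),H(Y)\le\log(Nq^2)$,
$$H(X|Y),\ H(Y|X)\ \ge\ \log\frac{m(q-1)}N.\tag{3}$$

*Distortion functions.* Both equal $1$ except in the following cases.

- $\Delta_X((s,\xi),(a',\eta'))=0$ if $\xi-\eta'\in C_{w'}$ for some $w'\in\mathcal W$ with fourth entry $a'$.
- $\Delta_Y((t,\eta),(b',\xi'))=0$ if $\xi'-\eta\in C_{w'}$ for some $w'\in\mathcal W$ with second entry $b'$.

When the label is $(s,b,t,a)$, the reproductions $(a,\eta)$ and $(b,\xi)$ have zero distortion. Thus $(0,0)$ is feasible.

**Lemma 2** (Properties of the parabolas).

*(a) If $\eta\ne\eta'$, then $|(\eta+C)\cap(\eta'+C)|\le2m^2$. The same holds with $-C$ in place of $C$.*

*(b) The matrix $E_w(\xi,\eta)=\mathbf 1\{\xi-\eta\in C_w\}$ equals $(q-1)q^{-2}J+E'_w$ with $\|E'_w\|\le2\sqrt q$.*

*Proof.* (a) The set $\eta+C_w$ lies on the graph of the quadratic $z\mapsto\eta_2+c_w(z-\eta_1)^2$. As $q$ is odd, this polynomial determines its vertex $\eta$. Hence $\eta+C_w$ and $\eta'+C_{w'}$ lie on the graphs of different quadratics and share at most two points. Sum over $w,w'$. Negation gives the statement for $-C$.

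(b) The characters of $\mathbb F_q^2$ form an orthogonal eigenbasis for both $E_w$ and $J$. On the trivial character $E'_w$ vanishes. On any other character, its eigenvalue is a sum as in (F4) with the term $\tau=0$ removed. This has modulus at most $\sqrt q+1\le2\sqrt q$. ∎

### 5.2 Theorem 1: lower bound on the single-letter rate

Each value of $U$ fixes a pair of single-letter decoders. We first bound the set of source pairs on which two such decoders both succeed.

**Lemma 3** (Norm of the success matrix). *Fix maps $\psi_1:\mathcal Y\to\widehat{\mathcal X}$ and $\psi_2:\mathcal X\to\widehat{\mathcal Y}$. Let $K(x,y)=1$ if*
$$P_{XY}(x,y)>0\quad\text{and}\quad\Delta_X(x,\psi_1(y))=\Delta_Y(y,\psi_2(x))=0,$$
*and let $K(x,y)=0$ otherwise. Then $\|K\|\le7pN(q-1)$.*

*Proof.* Write $\psi_1(t,\eta)=(f_\eta(t),\eta')$ and $\psi_2(s,\xi)=(g_\xi(s),\xi')$, where $\eta'$ and $\xi'$ depend on the arguments. Call the column $(t,\eta)$ *regular* if $\eta'=\eta$, and the row $(s,\xi)$ *regular* if $\xi'=\xi$.

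*Irregular rows and columns.* On the support of the source, $\xi-\eta$ lies in $C$ and determines $s$ and $t$. So each row and each column of $K$ has at most $mq$ ones. A one in an irregular column requires $\xi\in(\eta+C)\cap(\eta'+C)$. By Lemma 2(a), such a column has at most $2m^2$ ones. By (F1), the irregular columns together form a matrix of norm at most $\sqrt{2m^3q}$. The same holds for the irregular rows.

*Regular rows and columns.* Consider a one whose row and column are both regular. Since the sets $C_w$ are disjoint, its label must be $(s,g_\xi(s),t,f_\eta(t))$. This part of $K$ is therefore bounded entrywise by
$$K'((s,\xi),(t,\eta))=\sum_{w\in\mathcal W}\mathbf 1\{w=(s,g_\xi(s),t,f_\eta(t))\}\,E_w(\xi,\eta).$$
Substitute the decomposition from Lemma 2(b). For fixed $w$, the indicator fixes $s$ and $t$ and restricts $\xi$ and $\eta$ separately. The term containing $E'_w$ is thus a submatrix of $E'_w$ padded with zeros. These $m$ terms have total norm at most $2m\sqrt q$.

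The remaining terms sum to $(q-1)q^{-2}B$, where the $(\xi,\eta)$ block of $B$ is $T_{f_\eta,g_\xi}$. Split unit vectors $v,v'$ into the corresponding $q^2$ blocks. Lemma 1 and the Cauchy–Schwarz inequality give
$$v^{\mathsf T}Bv'\le6pN\sum_\xi\|v_\xi\|\sum_\eta\|v'_\eta\|\le6pNq^2.$$

Adding all the parts, we get
$$\|K\|\le6pN(q-1)+2m\sqrt q+2\sqrt{2m^3q}\le6pN(q-1)+5\sqrt{m^3q}.$$
Finally, $5\sqrt{m^3q}\le5q/\sqrt{27}\le q-1$ because $q\ge27m^3\ge27$, and $pN\ge1$. ∎

Let $Q$ be any distribution supported on the ones of $K$. Jensen's inequality gives
$$\frac{H_Q(X|Y)+H_Q(Y|X)}2
=E_Q\log\frac{\sqrt{Q_X(X)Q_Y(Y)}}{Q(X,Y)}
\le\log\sum_{x,y}K(x,y)\sqrt{Q_X(x)Q_Y(y)}
\le\log\|K\|.\tag{4}$$
The last step holds because $\sqrt{Q_X}$ and $\sqrt{Q_Y}$ are unit vectors.

Now let $U$ be admissible for $(0,0)$, with any finite alphabet. For each $u$ of positive probability, $P_{XY|U=u}$ is supported on the ones of the success matrix of $\phi_1(u,\cdot)$ and $\phi_2(u,\cdot)$. Apply (4) and Lemma 3, and average over $u$:
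$$\frac{H(X|UY)+H(Y|UX)}2\le\log\bigl(7pN(q-1)\bigr).$$
Together with (3) and $m\ge\frac12pN^4$, this yields
$$\max\{I(X;U|Y),I(Y;U|X)\}\ge\frac{I(X;U|Y)+I(Y;U|X)}2\ge\log\frac m{7pN^2}\ge\log\frac{N^2}{14}.$$
This is the last inequality of (1).

### 5.3 Theorem 1: a code of smaller rate

Let $k=\lfloor n/2\rfloor$, and let $w_i=(s_i,b_i,t_i,a_i)$ be the label at time $i$. A permutation $\pi$ of $\mathcal I_k$ pairs each time $i\le k$ with the time $k+\pi(i)$. Call this pair *matched* if $w_{k+\pi(i)}=\sigma w_i$. Call $\pi$ *optimal* for $(w_1,\dots,w_{2k})$ if it maximizes the number of matched pairs.

*Codeword selection.* Fix a label sequence. Under a uniformly random $\pi$, the sequence $(w_{k+\pi(i)})_{i\le k}$ is uniform on a set of at most $m^k$ rearrangements. So $\pi$ is optimal with probability at least $m^{-k}$. Draw
$$M_n=\lceil m^k(2k\log m+1)\rceil$$
independent permutations. The probability that some label sequence has no optimal permutation among them is at most $m^{2k}\exp(-M_nm^{-k})<1$. Fix a list containing an optimal permutation for every label sequence.

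*Encoding.* The encoder computes the labels from $(X^n,Y^n)$ and sends the index of an optimal permutation in the list.

*Decoding.* Let $i'$ be the partner of a time $i\le2k$. The first decoder outputs $(t_{i'},\eta_i)$ at time $i$, and the second outputs $(s_{i'},\xi_i)$. Each uses only the message and its own side information. If $n$ is odd, the last outputs are arbitrary.

*Distortion evaluation.* At either time $i$ of a matched pair we have $w_{i'}=\sigma w_i$, because $\sigma$ is an involution. Hence $t_{i'}=a_i$ and $s_{i'}=b_i$, and both distortions are zero.

Let $\nu_w$ count the occurrences of $w$ in $(\sigma w_1,\dots,\sigma w_k)$, and let $\nu'_w$ count those in $(w_{k+1},\dots,w_{2k})$. An optimal permutation leaves $\frac12\sum_w|\nu_w-\nu'_w|$ pairs unmatched. Since $\sigma\mathcal W=\mathcal W$, the counts $\nu_w$ and $\nu'_w$ are independent binomial variables with parameters $(k,1/m)$. Thus $E|\nu_w-\nu'_w|\le\sqrt{2k/m}$, and
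$$\rho_n^{(X)},\ \rho_n^{(Y)}\le\frac{\sqrt{2km}+1}n\longrightarrow0.$$

*Rate evaluation.* We have
$$\lim_{n\to\infty}\tfrac1n\log M_n=\tfrac12\log m\le2\log N+\tfrac12\log(3p),$$
which proves the first inequality of (1). The middle inequality is equivalent to $588p<1$. It holds because $p<0.0014$ at $N=10^7$ and $p$ decreases with $N$.

*Positive distortions.* Suppose that $R^*\le R$ along a sequence of levels tending to $(0,0)$. Along that sequence $R^*\le R(0,0)$, since $R$ is nonincreasing. In Definition 3 the channels $P_{U|XY}$ range over a compact set, and there are finitely many pairs $(\phi_1,\phi_2)$. A subsequence of minimizers therefore converges to a variable admissible for $(0,0)$. Continuity of mutual information gives $R^*(0,0)\le R(0,0)$, contradicting (1).

Theorem 1 follows. ∎

### 5.4 Theorem 2: converse part

Let $R_1$ be the minimum of $I(X;\widehat X|Y)$ subject to $E\Delta_X(X,\widehat X)\le D_X$, and define $R_2$ symmetrically. By the conditional rate-distortion theorem, $R_1$ is the optimal rate when only the first decoder is served, and likewise for $R_2$. Hence $R\ge\max\{R_1,R_2\}$ (see [5, Proposition 2]). It suffices to prove $R^*\le R_1+R_2$.

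We use a standard functional representation (cf. [13, Appendix B]). Discard letters of probability zero, and let $\widehat X$ attain $R_1$. Define a random map $F_1:\mathcal Y\to\widehat{\mathcal X}$ by setting $F_1(Y)=\widehat X$ and drawing $F_1(y)$ independently from $P_{\widehat X|Y=y}$ for each $y\ne Y$.

Given any value of $Y$, the map $F_1$ has the same product distribution, so it is independent of $Y$. Given $Y$, its values at the other letters are independent of $(X,\widehat X)$. Therefore
$$I(XY;F_1)=I(X;F_1|Y)=I(X;\widehat X|Y)=R_1.$$
Construct $F_2:\mathcal X\to\widehat{\mathcal Y}$ symmetrically, independent of $F_1$ given $(X,Y)$. Then $U=(F_1,F_2)$ is admissible, and
$$I(XY;U)\le I(XY;F_1)+I(XY;F_2)=R_1+R_2.$$

To reduce the alphabet, keep the distributions $P_{XY|U=u}$ and the functions $\phi_1,\phi_2$ fixed, and vary the weights $P_U(u)\ge0$. Preserving $P_{XY}$ and the two distortions imposes $|\mathcal X||\mathcal Y|+2$ linear equations. On the resulting polytope $I(XY;U)$ is affine, so it is minimized at a vertex. A vertex has at most $|\mathcal X||\mathcal Y|+2$ positive weights. Since $I(X;U|Y)$ and $I(Y;U|X)$ are both at most $I(XY;U)$, we obtain $R^*\le R_1+R_2\le2R$. ∎

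### 5.5 Theorem 2: direct part

The scheme is the quantization and binning of [2], as in [4]. Likelihood ratios shorten its analysis.

Fix an admissible $U$ and $\varepsilon>0$, and put $r=\max\{I(X;U|Y),I(Y;U|X)\}$. Let $P$ be the law of $n$ independent copies of $(U,X,Y)$. Call $u^n$ a *candidate* for $y^n$ if
$$P(u^n|y^n)\ge e^{n(I(Y;U)-\varepsilon)}P(u^n),$$
and define candidates for $x^n$ symmetrically. Let $\mathcal G$ consist of the triples $(u^n,x^n,y^n)$ of positive probability such that:

- $u^n$ is a candidate for both $x^n$ and $y^n$;
- $P(u^n|x^n,y^n)\le e^{n(I(XY;U)+\varepsilon)}P(u^n)$;
- applying $\phi_1,\phi_2$ letter by letter gives distortions at most $D_X+\varepsilon$ and $D_Y+\varepsilon$.

By the law of large numbers, $P(\mathcal G)\to1$.

*Codeword selection.* Draw $L=\lceil e^{n(I(XY;U)+2\varepsilon)}\rceil$ words independently from $P(u^n)$. Assign each an independent uniform bin in $\mathcal I_{M_n}$, where $M_n=\lceil e^{n(r+4\varepsilon)}\rceil$.

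*Encoding and decoding.* The encoder finds the first word forming a triple in $\mathcal G$ with $(x^n,y^n)$, and sends its bin. Each decoder takes the first candidate for its side information in that bin, and applies its function letter by letter. Arbitrary choices are made when a search fails.

*Error evaluation.* Let $\gamma=P(\mathcal G|X^n,Y^n)$, which tends to $1$ in probability. Given the source, each word suits the encoder with probability at least $\gamma e^{-n(I(XY;U)+\varepsilon)}$. So the encoder fails with probability at most $E\exp(-\gamma e^{n\varepsilon})\to0$.

The expected number of candidates for $Y^n$ in the whole list is at most
$$Le^{-n(I(Y;U)-\varepsilon)}\le2e^{n(r+3\varepsilon)}.$$
The encoder's choice of word does not depend on the bins, so any other candidate shares its bin with probability $1/M_n$. The first decoder is therefore misled with probability at most $2e^{-n\varepsilon}$. The same bound holds for the second.

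Some deterministic codes thus have total failure probability tending to zero. As the distortion functions are bounded, these codes achieve the levels $D_X+\varepsilon$ and $D_Y+\varepsilon$ at rate $r+4\varepsilon$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $n$ gives $R\le r$. ∎

### 5.6 Theorem 3

We have $H(Y)=\log3-\frac13\log2>H(X)$. For any $\varepsilon>0$, compress $X^n$ and $Y^n$ separately, with vanishing error probability, into residues modulo $\lceil e^{n(H(Y)+\varepsilon)}\rceil$. Send the sum of the two residues. A decoder knowing $X^n$ or $Y^n$ subtracts its own residue and recovers the other source. The third decoder may output anything. Hence the optimal rate is at most $H(Y)$.

Now take any $U$ allowed in (2). Then $X=\phi_1(U,Y)$ and $Y=\phi_2(U,X)$ almost surely. If $y_0$ is the letter of probability $2/3$, the estimate $\phi_1(U,y_0)$ equals $X$ with probability at least $2/3$. Fano's inequality gives $H(X|U)\le\log3-\frac23\log2$. The third decoder's term in (2) is therefore
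$$I(XY;U|Z)=H(X)+H(Y)-H(X|U)\ge\tfrac43\log2.$$
This exceeds $H(Y)$ because $2^5>3^3$. ∎
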